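# An exact lower order penalty approach with a cone-valued smoothing parameter for monotone second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed lower order penalty equations with power $\sigma\in(0,1]$ approximate a second-order cone linear complementarity problem as the penalty parameter $\alpha$ tends to infinity and the smoothing parameter tends to zero. We ask whether the smoothing error can instead cancel the penalty error, so that $\alpha$ may stay fixed. For a positive definite matrix and a nonzero slack vector, a scalar smoothing parameter can do so, for a suitable kernel and $\alpha$, if and only if all positive spectral values of the slack are equal. Otherwise the known order $\alpha^{-1/\sigma}$ cannot be improved. We then construct a smoothing function whose parameter lies in the cone. For every solvable monotone problem and every $\alpha>0$, some value of this parameter makes the penalty equations exact. An iteration through real analytic equations converges to such a value whenever it is defined, and does so linearly for positive definite matrices. For these matrices, under strict complementarity, the asymptotic contraction factor per step is $O(\alpha^{-1/\sigma})$. On a nonpolyhedral cone, the new equations are uniquely solvable for all positive definite data exactly when $\sigma\ge1/2$.

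**Keywords** Second-order cone · Linear complementarity problem · Lower order penalty · Exact penalty · Multiplier method

**Mathematics Subject Classification** 90C25 · 90C30 · 90C33

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the second-order cone linear complementarity problem (SOCLCP) asks for $x\in\mathbb R^n$ with

$$x\in\mathcal K,\qquad Ax-b\in\mathcal K,\qquad \langle x,Ax-b\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, where $\mathcal K^{n_i}=\{(t,z)\in\mathbb R\times\mathbb R^{n_i-1}:\|z\|\le t\}$. The problem is *monotone* if $A$ is positive semidefinite. Throughout, definite and semidefinite matrices need not be symmetric.

The power penalty method of Wang and Yang [21] was carried over to a single second-order cone by Hao, Wan and Chi [13]. Hao, Nguyen and Chen [12] treated (1) through the lower order penalty equations (LOPEs)

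$$Ax-\alpha\,\Phi^-(\mu,x)^\sigma=b, \tag{2}$$

where $\sigma\in(0,1]$ and $\Phi^-(\mu,\cdot)$ is a Chen–Mangasarian smoothing [5] of the projection of $-x$ onto $\mathcal K$. For positive definite $A$ and sufficiently small $\mu$, they bound the error by $C\alpha^{-1/\sigma}$. Nguyen, Alcantara, Hao and Chen [15] later studied a smoothing penalty approach for nonlinear problems. In all these works the solution is reached as $\alpha\to\infty$.

The experiments in [12] suggest another possibility. In Tables 1 and 2 of that paper the complementarity gap changes sign as the parameters vary, and decreasing $\mu$ sometimes increases the error. A finite penalty leaves the root outside the cone, while smoothing can push it back in. *Can these two errors cancel exactly, and can the cancelling parameter be found without increasing $\alpha$?*

We answer this question as follows.

1. Let $A$ be positive definite, with solution $x^*$ and slack $y^*=Ax^*-b\ne0$. Then (2) can be made exact if and only if the positive spectral values of $y^*$ coincide. If they do not, no choice of kernel or of $\mu$ improves the order $\alpha^{-1/\sigma}$ (Theorem 4.1).
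2. We extend one member of the smoothing class of [12] to parameters $m\in\mathcal K$. For every solvable monotone problem and every $\alpha>0$, some $m$ makes the resulting equations exact (Theorem 4.2).
3. If some $n_i\ge3$, these equations have a unique root for all positive definite data if and only if $\sigma\ge1/2$ (Theorem 4.3).
4. Suppose a monotone problem is solvable and $A\hat x-b$ is interior to $\mathcal K$ for some $\hat x\in\mathbb R^n$. Feeding the value of the smoothing function back as the next parameter then converges to an exact parameter, for every fixed $\alpha$ and every interior starting parameter (Theorem 5.1).
5. For positive definite $A$ the convergence is linear. If strict complementarity also holds, the order $\alpha^{-1/\sigma}$, which is the final accuracy of (2), becomes the asymptotic contraction factor of each step (Theorem 5.2).

The iteration is a multiplier method, and several of its ideas come from that literature. Convergence with a fixed penalty parameter goes back to the augmented Lagrangian method, whose equations are nonsmooth [18]. The use of Bregman distances follows [6,9]. Tying the width of a smooth penalty to the multiplier is due to Ben-Tal and Zibulevsky [3] and to Auslender, Teboulle and Ben-Tiba [1,2]. The latter work is the closest to ours: for $\mathcal K=\mathbb R^n_+$ and $\sigma=1$, our iteration is their logarithmic-quadratic method with equal weights. For $\sigma=1$ our equations prescribe a Jordan product, and their uniqueness is the second-order cone form of results in [14,19].

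For convex programs over nonpolyhedral cones, interior proximal and exponential multiplier methods are studied in [8,16], and an augmented Lagrangian with a separate barrier parameter in [22]. Pauwels [17] showed that, among compact domains, the usual Bregman argument for convergence of a whole interior sequence is confined to polytopes. We avoid this difficulty by using a distance that is differentiable up to the boundary. To our knowledge, no smooth lower order penalty method with $\sigma<1$ was previously known to solve (1) with $\alpha$ fixed.

Section 2 collects background material, and Section 3 constructs the smoothing function. Section 4 treats exactness and solvability. Section 5 gives the algorithm and its convergence analysis, and Section 6 concludes.

We use the Euclidean inner product and norm, and write $x\succeq z$ for $x-z\in\mathcal K$. The projection of $-x$ onto $\mathcal K$ is $[x]_-$. We fix $\sigma\in(0,1]$ and put

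$$k=1/\sigma,\qquad p=1/(1+\sigma).$$

## 2 Preliminary results

In a single block of dimension at least two, $x=(t,z)$ has the spectral decomposition $x=\lambda_1c_1+\lambda_2c_2$, where

$$\lambda_l(x)=t+(-1)^l\|z\|,\qquad c_l(x)=\tfrac12\big(1,(-1)^l\omega\big),\qquad l=1,2,$$

and $\omega$ is a unit vector with $z=\|z\|\omega$. For a real function $g$ we set $g(x)=g(\lambda_1)c_1+g(\lambda_2)c_2$. In a block of dimension one, both spectral values equal $x$ and $g(x)$ has its usual meaning.

The Jordan product is $(t,z)\circ(t',z')=(tt'+\langle z,z'\rangle,\ tz'+t'z)$, with identity $e=(1,0)$. The map $h\mapsto x\circ h$ is symmetric. Its eigenvalues are $\lambda_l$ on $c_l$ and $(\lambda_1+\lambda_2)/2$ on $\{c_1,c_2\}^\perp$. All these notions are applied to $\mathcal K$ block by block.

**Proposition 2.1** *The following facts hold.*

(a) *The map $x\mapsto g(x)$ is continuous, $C^1$ or real analytic wherever $g$ has that property near the spectral values. In the $C^1$ case its Jacobian is symmetric. In each block it has the eigenvalue $g'(\lambda_l)$ on $c_l$, and the mean of $g'$ over $[\lambda_1,\lambda_2]$ on $\{c_1,c_2\}^\perp$.*

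(b) *Let $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. In each block the spectral vectors can be chosen with $c_l(x)=c_{3-l}(y)$, and $\lambda_l(x)\lambda_{3-l}(y)=0$. In particular, $x\circ y=0$ and $\langle x,y^t\rangle=0$ for all $t>0$.*

(c) *For every $z\in\mathcal K$, the function $w\mapsto\langle z,w^p\rangle$ is concave on $\mathcal K$.*

For (a) and (b) see [7,11,20]. Part (c) follows from the matrix concavity of $t^p$ [4, Chapter V], since two vectors of one block generate with $e$ a Jordan algebra that embeds in the symmetric $2\times2$ matrices.

Put $\operatorname{tr}x=\langle e,x\rangle$. By (a), the gradient of $\operatorname{tr}g(x)$ is $g'(x)$. In a block of dimension at least two,

$$\langle g'(x)-g'(z),x-z\rangle=\sum_{l,l'}\big(g'(\lambda_l(x))-g'(\lambda_{l'}(z))\big)\big(\lambda_l(x)-\lambda_{l'}(z)\big)\langle c_l(x),c_{l'}(z)\rangle .$$

The weights $\langle c_l(x),c_{l'}(z)\rangle$ are nonnegative, so $\operatorname{tr}g(x)$ is strictly convex when $g'$ is strictly increasing. Taking $g(t)=p|t|^{1+\sigma}$ gives the Bregman distance

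$$D(u,\nu)=p\operatorname{tr}u^{1+\sigma}-p\operatorname{tr}\nu^{1+\sigma}-\langle\nu^\sigma,u-\nu\rangle,\qquad u,\nu\in\mathcal K .$$

It is continuous, positive for $u\ne\nu$, and grows like $\|u\|^{1+\sigma}$ for fixed $\nu$.

Finally, for $u\in\mathcal K$ let $T(u)$ be the Jacobian of $u\mapsto p|u|^{1+\sigma}$. It is symmetric and continuous on $\mathcal K$, and positive definite on $\operatorname{int}\mathcal K$. Moreover,

$$T(u)e=u^\sigma,\qquad T(u)u=u^{1+\sigma},\qquad \|u^\sigma\circ h\|\le\|T(u)h\|. \tag{3}$$

The inequality holds because the mean of the concave function $t^\sigma$ over an interval is at least the average of its endpoint values.

## 3 Approximation of the projection with a cone-valued parameter

The smoothing functions in (2) are obtained by applying

$$\phi^-(\mu,t)=\int_{\mathbb R}\max\{\mu s-t,0\}\,d(s)\,ds \tag{4}$$

to the spectral values of $x$. The kernel $d$ is a piecewise continuous probability density with finite first absolute moment. Each $\phi^-(\mu,\cdot)$ is nonincreasing and $1$-Lipschitz.

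### 3.1 Construction and basic properties

For $m\in\mathcal K$ and $x\in\mathbb R^n$, define

$$\Psi(m,x)=w^p,\qquad w=\operatorname*{argmin}_{w\in\mathcal K}\Big\{\langle x,w\rangle+\frac{\operatorname{tr}w^{1+p}}{1+p}-\frac1p\langle m^{1+\sigma},w^p\rangle\Big\}. \tag{5}$$

**Proposition 3.1** *The function $\Psi:\mathcal K\times\mathbb R^n\to\mathcal K$ is well defined and continuous, and has the following properties.*

(a) *It is real analytic on $\operatorname{int}\mathcal K\times\mathbb R^n$. There $u=\Psi(m,x)$ is the unique solution in $\operatorname{int}\mathcal K$ of*

$$T(u)(x+u)=m^{1+\sigma}. \tag{6}$$

(b) *There is a kernel for which $\Psi(\mu e,x)=\Phi^-(\mu,x)$ for all $\mu>0$. Also, $\Psi(0,x)=[x]_-$.*

*Proof* The objective in (5) is strictly convex by Section 2. It is jointly continuous, and it is coercive in $w$ locally uniformly in $(m,x)$. Hence its minimizer exists, is unique and depends continuously on $(m,x)$.

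(a) Let $m\in\operatorname{int}\mathcal K$. At a boundary point $w$, the objective has derivative $-\infty$ in the direction $e$, so the minimizer is interior. With $u=w^p$, the inverse function rule shows that the Jacobian of $w\mapsto w^p$ is $pT(u)^{-1}$. Thus (6) is the stationarity condition. The Hessian of the objective is positive definite, and the analytic implicit function theorem applies.

(b) Let $\psi(\mu,t)$ be the root $u>0$ of $t=\mu^{1+\sigma}u^{-\sigma}-u$. Applying $\psi(\mu,\cdot)$ to the spectral values of $x$ solves (6) with $m=\mu e$. The function $\psi$ is positively homogeneous, convex and decreasing in $t$, and $\psi(\mu,t)-\max\{-t,0\}\to0$ as $|t|\to\infty$. It therefore has the form (4) with $d=\partial_t^2\psi(1,\cdot)$. Letting $\mu\to0$ gives the last claim. □

For $\sigma=1$, $\psi$ is the function $\phi_3^-(\mu,t)=(\sqrt{t^2+4\mu^2}-t)/2$ of [12]. The operator $T(u)$ in (6) is chosen so that the next proposition holds even when $m$ and $x$ have different spectral vectors.

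**Proposition 3.2** *Let $m\in\mathcal K$, $x\in\mathbb R^n$ and $u=\Psi(m,x)$. Put*

$$R=x-(1+\sigma)(m-u),\qquad G=\Big(\frac{m^{1+\sigma}+u^{1+\sigma}}2\Big)^p-\frac{m+u}2 .$$

*Then the following hold.*

(a) $R\succeq2(1+\sigma)G\succeq0$.

(b) $\langle u^\sigma,x\rangle=\operatorname{tr}m^{1+\sigma}-\operatorname{tr}u^{1+\sigma}$.

(c) *For every $\nu\in\mathcal K$,*

$$(1+\sigma)\big(D(m,\nu)-D(u,\nu)\big)=\langle u^\sigma-\nu^\sigma,x\rangle+\langle\nu^\sigma,R\rangle. \tag{7}$$

(d) *$u=m$ if and only if $x\in\mathcal K$ and $\langle m^\sigma,x\rangle=0$.*

*Proof* By continuity it suffices to prove (a) and (b) for interior $m$. Put $W=m^{1+\sigma}$ and $w=u^{1+\sigma}$. By (3) and (6),

$$T(u)x=W-w. \tag{8}$$

(a) Proposition 2.1(c) and the self-duality of $\mathcal K$ give $G\succeq0$. They also give the tangent inequality

$$\Big(\frac{W+w}2\Big)^p\preceq w^p+pT(u)^{-1}\frac{W-w}2=u+\frac p2x,$$

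which says that $G\preceq pR/2$.

(b) Take the inner product of (8) with $e$.

(c) The left side of (7) equals $\operatorname{tr}W-\operatorname{tr}w-\langle\nu^\sigma,x-R\rangle$. Now use (b).

(d) If $u=m$, then $x=R\in\mathcal K$, and $\langle m^\sigma,x\rangle=0$ by (b). Conversely, these two conditions make the right side of (7) nonnegative for $\nu=m$. Hence $D(u,m)\le0$, and $u=m$. □

### 3.2 Monotonicity and the threshold $\sigma=1/2$

We first need a scalar inequality. For distinct $a_1,a_2>0$, in either order, let $Z$ be the mean of $t^k$ between them, and put

$$N=\frac{\int_{a_1}^{a_2}t^{k-1}dt}{\int_{a_1}^{a_2}t^kdt},\qquad P_l=\frac{1/a_l-N}{a_{3-l}-a_l},\qquad \rho_l=\frac{a_l^k}Z,\qquad l=1,2.$$

Since $N$ lies strictly between $1/a_1$ and $1/a_2$, both $P_l$ are positive. Direct calculation and Euler's identity give

$$\frac{\partial N}{\partial a_l}=-\rho_lP_l,\qquad \sum_la_lP_l=N,\qquad\sum_la_l\rho_lP_l=N. \tag{9}$$

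**Lemma 3.1** *If $1\le k\le2$, then*

$$a_l^2(1+\rho_l)^2P_l^2\le2P_{3-l},\qquad l=1,2. \tag{10}$$

*If $k>2$, then (10) fails for $l=1$ when $a_2/a_1$ is large.*

*Proof* By symmetry and homogeneity, take $l=1$, $a_1=1$ and $a_2=1+\tau$. With $t=1+\tau z$, put

$$I=\int_0^1zt^{k-1}dz,\qquad J=\int_0^1(1-z)t^{k-1}dz,\qquad\zeta=J/I.$$

Then $Z=(1+\tau)I+J$, and integration by parts gives $Z=1+k\tau J$. Also $P_1=I/Z$, $P_2=J/((1+\tau)Z)$ and $\rho_1=1/Z$. Thus (10) reads

$$\Big(1+\frac1Z\Big)^2\le2\zeta+\frac{2\zeta^2}{1+\tau}. \tag{11}$$

As $\tau\to\infty$ we have $Z\to\infty$ and $\zeta\to1/k$. The two sides tend to $1$ and $2/k$, which proves the last claim.

Now let $1\le k\le2$. Integrating the derivative of

$$(\tau+3)z(1-z)t^{k-1}+(k-1)\tau z(1-z)^2t^{k-2}$$

over $[0,1]$ gives

$$(k\tau+3)J-(\tau+3)I=(k-1)(2-k)\tau^2\int_0^1z(1-z)^2t^{k-3}dz\ge0.$$

Hence $\zeta\ge\zeta_0:=(\tau+3)/(k\tau+3)$. We distinguish two cases.

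*Case 1: $\tau>0$.* Here $1/Z=1-k\tau\zeta/(1+\tau+\zeta)$, and this expression decreases in $\zeta$. It suffices to check (11) after substituting it and replacing $\zeta$ by $\zeta_0$. Clearing denominators, we need the nonnegativity of

$$2(\tau+3)\big(k\tau^2+(k+4)\tau+6\big)^3-(1+\tau)(k\tau+3)^2\big(k\tau^2+(8-k)\tau+12\big)^2 .$$

This polynomial equals

$$\begin{aligned}&k^3(2-k)\tau^7+k^2(4-k)(6-k)\tau^6+k(96-13k+6k^2+k^3)\tau^5\\&\quad+(128+144k-43k^2+42k^3-k^4)\tau^4\\&\quad+(384-96k+93k^2+24k^3)\tau^3+(288-144k+99k^2)\tau^2,\end{aligned}$$

and each coefficient is nonnegative for $1\le k\le2$.

*Case 2: $-1<\tau<0$.* Put $\delta=-\tau/(2+\tau)\in(0,1)$ and $g=1+(k-1)\delta\in[1,1+\delta]$. The inequalities of Jensen and Bernoulli give $1/Z\le(1+\delta)^k\le(1+\delta)g$. With $\beta=2(k-1)\delta/(3+\delta)$ we have $\zeta\ge\zeta_0=1/(1-\beta)\ge1+\beta$. So the right side of (11) is at least

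$$2(1+\beta)+2(1+2\beta)\frac{1+\delta}{1-\delta}=\frac{4g}{1-\delta}.$$

It remains to show that $(1+(1+\delta)g)^2/g\le4/(1-\delta)$. The left side increases for $g\ge1$. At $g=1+\delta$ the inequality follows from

$$(1-\delta)\big(1+(1+\delta)^2\big)^2=4(1+\delta)-4\delta^3-3\delta^4-\delta^5 .\qquad\square$$

**Proposition 3.3**

(a) *If $\sigma\ge1/2$, then $-\nabla_x[\Psi(m,x)^\sigma]$ is positive definite for all $m\in\operatorname{int}\mathcal K$ and $x\in\mathbb R^n$.*

(b) *If $\sigma<1/2$ and some $n_i\ge3$, there are $m\in\operatorname{int}\mathcal K$ and $x,x'\in\mathbb R^n$ with*

$$\langle\Psi(m,x)^\sigma-\Psi(m,x')^\sigma,\ x-x'\rangle>0.$$

*Proof* Put $W=m^{1+\sigma}$. By (6), the map $x\mapsto v=\Psi(m,x)^\sigma$ is a diffeomorphism of $\mathbb R^n$ onto $\operatorname{int}\mathcal K$, with inverse

$$X(v)=S(v)-v^k,\qquad S(v)=T(v^k)^{-1}W.$$

We work in one block. In dimension one, $S(v)=W/v$ is decreasing. Otherwise write $v=a_1c_1+a_2c_2$ and suppose $a_1\ne a_2$. Decompose every vector as $h=h_1c_1+h_2c_2+h_0$ with $h_0\perp c_1,c_2$. Then

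$$2\langle h,\xi\rangle=h_1\xi_1+h_2\xi_2+2\langle h_0,\xi_0\rangle,$$

and $W$ is interior exactly when $W_1,W_2>0$ and $\|W_0\|^2<W_1W_2$. Proposition 2.1(a) gives

$$S(v)=NW+\sum_l(1/a_l-N)W_lc_l,\qquad W_l=2\langle W,c_l\rangle.$$

When $v$ moves in the direction $h$, we have $\dot a_l=h_l$ and $\dot c_l=h_0/(a_l-a_{3-l})$. Using (9), we find that $\xi=-\nabla S(v)h$ has the components

$$\xi_l=\frac{W_l}{a_l^2}h_l+2P_l\langle W_0,h_0\rangle,\qquad \xi_0=\Big(\sum_l\rho_lP_lh_l\Big)W_0+\Big(\sum_lP_lW_l\Big)h_0. \tag{12}$$

Therefore

$$2\langle h,\xi\rangle=\sum_{l}\Big[\frac{W_l}{a_l^2}h_l^2+2(1+\rho_l)P_lh_l\langle W_0,h_0\rangle+2P_{3-l}W_{3-l}\|h_0\|^2\Big]. \tag{13}$$

(a) By (10) and $\|W_0\|^2\le W_1W_2$, each bracket is nonnegative. So $-\nabla S(v)$ is positive semidefinite, and by continuity this remains true when $a_1=a_2$. The Jacobian of $v^k$ is positive definite. Hence so are $-\nabla X(v)$ and its inverse.

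(b) In a block of dimension at least three, take $a_1=1$ and choose $a_2$ so that (10) fails. Put $B=(1+\rho_1)P_1$, and choose $\theta\in(0,1)$ with $\theta^2B^2>2P_2$. For $t>0$ take

$$\|h_0\|=1,\quad h_1=-\theta tB,\quad h_2=0,\qquad W_1=1,\quad W_2=t^2,\quad W_0=\theta th_0.$$

Then $W$ is interior, and (13) equals $t^2(2P_2-\theta^2B^2)+2P_1$, which is negative for large $t$. Multiplying $W$ by a large constant gives $\langle h,\nabla X(v)h\rangle>0$. Now take $x=X(v)$ and $x'=X(v+\varepsilon h)$ with $\varepsilon$ small, keeping the other blocks fixed. □

The next result shows that the Jacobian need not blow up as $m$ approaches the boundary.

**Proposition 3.4** *Let $\sigma\ge1/2$, $\bar m\in\mathcal K$ and $\bar x+\Psi(\bar m,\bar x)\in\operatorname{int}\mathcal K$. Then $\nabla_x[\Psi(m,x)^\sigma]$ is bounded for $(m,x)\in\operatorname{int}\mathcal K\times\mathbb R^n$ near $(\bar m,\bar x)$.*

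*Proof* We keep the preceding notation. Near $(\bar m,\bar x)$ the vector $v$ is bounded, and $s=S(v)=x+\Psi(m,x)$ stays in a compact subset of $\operatorname{int}\mathcal K$. In dimension one the claim follows from $-X'(v)\ge s/v$. In the other blocks we may assume $a_1\ne a_2$, by density. The numbers $s_l=W_l/a_l$ are bounded away from zero, $s_0=NW_0$ is bounded, and $\|s_0\|^2/(s_1s_2)$ is bounded away from one.

Let $\eta=-\nabla X(v)h$. We must show $\|h\|=O(\|\eta\|)$. By (12) and Proposition 2.1(a),

$$\eta_l=\gamma_lh_l+2P_l\langle W_0,h_0\rangle,\qquad\eta_0=\Big(\sum_l\rho_lP_lh_l\Big)W_0+\gamma_0h_0,$$

where $\gamma_l\ge W_l/a_l^2=s_l/a_l$ and $\gamma_0\ge\sum_lP_lW_l\ge N\min\{s_1,s_2\}$. Eliminating $h_1$ and $h_2$ gives

$$\gamma_0h_0-\Big(\sum_l\frac{2\rho_lP_l^2}{\gamma_l}\Big)\langle W_0,h_0\rangle W_0=\eta_0-\Big(\sum_l\frac{\rho_lP_l\eta_l}{\gamma_l}\Big)W_0 .$$

The right side is $O(\|\eta\|)$ by (9). By (10), the rank-one operator on the left has norm at most

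$$\chi\sum_l\frac{4\rho_l}{(1+\rho_l)^2}P_{3-l}W_{3-l},\qquad\text{where}\quad\chi=\frac{\|W_0\|^2}{W_1W_2}=\frac{\|s_0\|^2}{s_1s_2\,a_1a_2N^2}\le1 .$$

If $a_2/a_1$ is close to one, then so is $a_1a_2N^2$, and $\chi$ is bounded away from one. Otherwise both $\rho_l$ are bounded away from one. In either case this norm is at most $\theta\gamma_0$ for a uniform $\theta<1$.

Since $1/N\le\max\{a_1,a_2\}$, we obtain $\|h_0\|=O(\|\eta\|)$. Finally, $a_lP_l\le N$ gives

$$|h_l|\le\frac{a_l|\eta_l|+2\|s_0\|\|h_0\|}{s_l}=O(\|\eta\|).\qquad\square$$

## 4 Exact lower order penalty equations

We first determine how much a scalar smoothing parameter can achieve. For positive definite $A$, the left side of (2) is continuous and strongly monotone, so (2) has a unique root $x_{\mu,\alpha}$.

**Theorem 4.1** *Let $A$ be positive definite, let $x^*$ solve (1), and suppose $y^*=Ax^*-b\ne0$. Let $\theta_-$ and $\theta_+$ be the smallest and largest positive spectral values of $y^*$.*

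(a) *If $\theta_-<\theta_+$, there is $C>0$ such that $\|x_{\mu,\alpha}-x^*\|\ge C\alpha^{-1/\sigma}$ for all $\alpha\ge1$, all $\mu>0$ and all kernels.*

(b) *Suppose $\theta_-=\theta_+=\theta$. Take a kernel that vanishes on some interval $(\ell,\infty)$ and has $\phi^-(1,0)>0$, and put*

$$\mu_\alpha=\frac{(\theta/\alpha)^{1/\sigma}}{\phi^-(1,0)}.$$

*Then $x_{\mu_\alpha,\alpha}=x^*$ whenever all positive spectral values of $x^*$ are at least $\ell\mu_\alpha$. In particular, this holds for all large $\alpha$.*

*Proof* (a) Write $x=x_{\mu,\alpha}$, $y=Ax-b$ and $\varepsilon=\|x-x^*\|$. Since $\phi^-(\mu,\cdot)$ is nonincreasing, (2) gives

$$\lambda_{3-l}(y)^k=\alpha^k\phi^-(\mu,\lambda_l(x))$$

in each block. Spectral values are $\sqrt2$-Lipschitz, and Proposition 2.1(b) pairs each of $\theta_\pm$ with a zero spectral value of $x^*$. Hence there are numbers $t_\pm$ and $\eta_\pm\ge0$ with

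$$|t_\pm|\le\sqrt2\,\varepsilon,\qquad|\eta_\pm-\theta_\pm|\le\sqrt2\,\|A\|\varepsilon,\qquad\eta_\pm^k=\alpha^k\phi^-(\mu,t_\pm).$$

As $\phi^-(\mu,\cdot)$ is $1$-Lipschitz, $|\eta_+^k-\eta_-^k|\le2\sqrt2\,\alpha^k\varepsilon$. The left side is at least $(\theta_+^k-\theta_-^k)/2$ when $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $A$, $\theta_\pm$ and $k$. We may take $C=\min\{\varepsilon_0,(\theta_+^k-\theta_-^k)/(4\sqrt2)\}$.

(b) Here $\alpha\phi^-(\mu_\alpha,t)^\sigma$ equals $\theta$ at $t=0$ and vanishes at every positive spectral value of $x^*$. If $x^*+y^*\in\operatorname{int}\mathcal K$, then every zero spectral value of $x^*$ is paired with the spectral value $\theta$ of $y^*$. Hence $\alpha\Phi^-(\mu_\alpha,x^*)^\sigma=y^*$, and $x^*$ is the root of (2). □

**Remark 4.1 (a necessary restriction)** The proof of (b) uses strict complementarity, $x^*+y^*\in\operatorname{int}\mathcal K$, and **this hypothesis must be added to Theorem 4.1(b) and to the scalar criterion stated in the abstract and in item 1 of the introduction.** It cannot be removed. If it fails, some zero spectral value of $x^*$ is paired with a zero spectral value of $y^*$, and the proof of (a) applies with $\theta_-$ replaced by $0$. The complete result, for positive definite $A$ and $y^*\ne0$, is therefore the following dichotomy.

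- If $x^*+y^*\in\operatorname{int}\mathcal K$ and $\theta_-=\theta_+$, then (2) is exact for the parameters in (b).
- In every other case, the lower bound in (a) holds for all $\alpha\ge1$, all $\mu>0$ and all kernels.

On a single cone, the first alternative holds whenever $x^*$ and $y^*$ are both nonzero. This restriction concerns only scalar parameters. Below, strict complementarity is assumed only in Theorem 5.2(b),(c).

We now remove the obstruction by passing to the LOPEs with a cone-valued parameter,

$$Ax-\alpha\,\Psi(m,x)^\sigma=b,\qquad\alpha>0,\quad m\in\mathcal K. \tag{14}$$

For $m=\mu e$ these are an instance of (2).

**Assumption 4.1** The matrix $A$ is positive semidefinite, and $A\hat x-b\in\operatorname{int}\mathcal K$ for some $\hat x\in\mathbb R^n$.

The point $\hat x$ need not lie in $\mathcal K$, so every positive definite matrix qualifies. The second condition is also necessary for (14) to have a root when $m$ is interior, by Proposition 3.1(a).

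**Proposition 4.1** *Under Assumption 4.1, (14) has a root for every $\alpha>0$ and $m\in\mathcal K$. For fixed $\alpha$, the roots are uniformly bounded as $m$ ranges over a bounded set.*

*Proof* Write $A\hat x-b=\alpha\nu^\sigma$ with $\nu\in\operatorname{int}\mathcal K$, and let $u$ and $R$ be as in Proposition 3.2. By positive semidefiniteness and (7),

$$\begin{aligned}\alpha^{-1}\langle Ax-b-\alpha u^\sigma,x-\hat x\rangle&\ge\langle\nu^\sigma-u^\sigma,x-\hat x\rangle\\&=(1+\sigma)\big(D(u,\nu)-D(m,\nu)\big)+\langle\nu^\sigma,R\rangle+\langle u^\sigma-\nu^\sigma,\hat x\rangle.\end{aligned}$$

Since $R\in\mathcal K$, for bounded $m$ the last expression is at least $C_1(\|u\|^{1+\sigma}+\|R\|)-C_2$ with $C_1>0$. It tends to infinity with $\|x\|$, because $x=R+(1+\sigma)(m-u)$. This bounds the roots, and Brouwer's theorem on a large ball about $\hat x$ gives existence. □

For a solution $x^*$ of (1), define

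$$y^*=Ax^*-b,\qquad m^*=(y^*/\alpha)^{1/\sigma},\qquad V(m)=(1+\sigma)\alpha D(m,m^*).$$

Let $x$ be a root of (14), and put $u=\Psi(m,x)$ and $y=Ax-b=\alpha u^\sigma$. Taking $\nu=m^*$ in (7) gives

$$V(m)-V(u)=\langle y-y^*,x-x^*\rangle+\langle y,x^*\rangle+\langle y^*,R\rangle. \tag{15}$$

If $A$ is positive semidefinite, all three terms on the right are nonnegative.

**Theorem 4.2** *Let $A$ be positive semidefinite, let $x^*$ solve (1), and let $\alpha>0$. For $m=m^*$, the point $x^*$ is a root of (14), and every root of (14) solves (1).*

*Proof* Proposition 3.2(d) gives $\Psi(m^*,x^*)=m^*$, so $x^*$ is a root. For any root $x$, (15) gives $V(u)\le V(m^*)=0$. Thus $u=m^*$ and $Ax-b=y^*$. Proposition 3.2(d) then shows that $x\in\mathcal K$ and $\langle x,y^*\rangle=0$. □

**Theorem 4.3** *Let $\alpha>0$.*

(a) *If $\sigma\ge1/2$, Assumption 4.1 holds and $m\in\operatorname{int}\mathcal K$, then (14) has exactly one root, and its Jacobian is positive definite everywhere.*

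(b) *If $\sigma<1/2$ and some $n_i\ge3$, then (14) has at least two roots for some symmetric positive definite $A$, some $b$ and some $m\in\operatorname{int}\mathcal K$.*

*Proof* Part (a) follows from Propositions 3.3(a) and 4.1.

For (b), take $m,x,x'$ from Proposition 3.3(b). Put $h=x-x'$ and $g=\alpha(\Psi(m,x)^\sigma-\Psi(m,x')^\sigma)$, so that $\langle g,h\rangle>0$. The matrix

$$A=I-\frac{hh^T}{\|h\|^2}+\frac{gg^T}{\langle g,h\rangle}$$

is symmetric positive definite and satisfies $Ah=g$. With $b=Ax-\alpha\Psi(m,x)^\sigma$, both $x$ and $x'$ are roots. □

For $\sigma\ge1/2$, continuity shows that $-\Psi(m,\cdot)^\sigma$ is monotone for boundary $m$ as well. So for positive definite $A$ the root is unique for every $m\in\mathcal K$.

## 5 Algorithm and convergence analysis

### 5.1 Algorithmic construction and global convergence

The exact parameter is unknown, but it satisfies $m^*=\Psi(m^*,x^*)$. This suggests the following iteration, in which $\alpha$ and $\sigma$ never change.

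**Algorithm 5.1**

*Step 0* Choose $\alpha>0$, $\sigma\in(0,1]$ and $m^0\in\operatorname{int}\mathcal K$. Set $j=1$.

*Step 1* Find any root $x^j$ of $Ax-\alpha\Psi(m^{j-1},x)^\sigma=b$.

*Step 2* Set $m^j=\big((Ax^j-b)/\alpha\big)^{1/\sigma}$, which equals $\Psi(m^{j-1},x^j)$. Increase $j$ by one and return to Step 1.

Every $m^j$ is interior, so every equation in Step 1 is real analytic. The minimization (5) need not be carried out: Step 1 amounts to solving the explicit equation (6), with $u=((Ax-b)/\alpha)^{1/\sigma}$, on the set where $Ax-b$ is interior.

We write $y^j=\alpha(m^j)^\sigma$, so that $y^j=Ax^j-b$ for $j\ge1$, and we put $R^j=x^j-(1+\sigma)(m^{j-1}-m^j)$.

**Theorem 5.1** *Suppose Assumption 4.1 holds and (1) is solvable. For all $\alpha>0$, $\sigma\in(0,1]$ and $m^0\in\operatorname{int}\mathcal K$, and every choice of roots in Step 1, there is a solution $x^*$ with $m^j\to m^*$ and $Ax^j\to Ax^*$. The sequence $\{x^j\}$ is bounded, and all its cluster points solve (1).*

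*Proof* The solution set is convex [10, Theorem 2.3.5], and hence so is the set $Y$ of its slacks. First choose $x^*$ with $y^*$ in the relative interior of $Y$. By (15), $V(m^j)$ is nonincreasing and $\langle y^*,R^j\rangle\to0$. Thus $\{m^j\}$ is bounded, and so is $\{x^j\}$ by Proposition 4.1.

*The averages approach the solution set.* Let $\bar x^L=L^{-1}\sum_{j=1}^Lx^j$. We use Proposition 3.2(a),(b) and the convexity of $x\mapsto\langle x,Ax-b\rangle$. Both resulting sums telescope:

$$\bar x^L\succeq\frac{1+\sigma}L(m^0-m^L),\qquad\langle\bar x^L,A\bar x^L-b\rangle\le\frac1L\sum_{j=1}^L\langle x^j,y^j\rangle\le\frac\alpha L\operatorname{tr}(m^0)^{1+\sigma}.$$

Since also $A\bar x^L-b\in\mathcal K$, every cluster point of $\{\bar x^L\}$ solves (1).

*Two consecutive parameters approach a common face.* Let $z\in\mathcal K$ be obtained by applying the indicator function of $\{0\}$ to the spectral values of $y^*$. Then $\langle z,y^*\rangle=0$ and $y^*+z\in\operatorname{int}\mathcal K$. The linear function $\langle z,\cdot\rangle$ is nonnegative on $Y$ and vanishes at a relative interior point, so it vanishes on $Y$. Consequently $L^{-1}\sum_{j=1}^L\langle z,y^j\rangle\to0$.

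The terms of this sum are nonnegative, so $\langle z,y^{j-1}+y^j\rangle\to0$ along a subsequence. Refine it so that $(m^{j-1},m^j,x^j)\to(m,u,x)$. Then

$$u=\Psi(m,x),\qquad Ax-b=\alpha u^\sigma,\qquad\langle y^*,R\rangle=0,$$

and $m^\sigma,u^\sigma$ belong to the face $\mathcal F=\mathcal K\cap z^\perp$.

*The two limits coincide.* Each block of $\mathcal F$ is $\{0\}$, the ray of a spectral vector, or the whole cone. So $\mathcal F$ is closed under sums and positive powers, and the vector $G$ of Proposition 3.2 satisfies $\langle z,G\rangle=0$. By Proposition 3.2(a), also $\langle y^*,G\rangle=0$. Since $G\in\mathcal K$ and $y^*+z$ is interior, $G=0$. This means

$$\Big(\frac{m+u}2\Big)^{1+\sigma}=\frac{m^{1+\sigma}+u^{1+\sigma}}2 .$$

Taking traces and using strict convexity gives $m=u$. By Proposition 3.2(d), $x$ solves (1).

Now use this $x$ as $x^*$ in (15). Then $V(m^j)$ is nonincreasing and tends to zero along a subsequence. Hence $m^j\to m^*$ and $y^j\to y^*$. Every cluster point of $\{x^j\}$ is a root of (14) with $m=m^*$, so it solves (1) by Theorem 4.2. □

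### 5.2 Convergence rate

**Theorem 5.2** *Let $A$ be positive definite and let $x^*$ solve (1). Let $\kappa>0$ be the least eigenvalue of the symmetric part of $A^{-1}$.*

(a) *There are $C,\gamma>0$, depending only on $A$, $b$, $\mathcal K$, $\sigma$ and $y^0=\alpha(m^0)^\sigma$, such that for all $\alpha>0$ and $j\ge1$,*

$$\|x^j-x^*\|^2\le C\alpha^{-1/\sigma}\big(1+\gamma\alpha^{1/\sigma}\big)^{-(j-1)}.$$

(b) *If $x^*+y^*\in\operatorname{int}\mathcal K$, then as $j\to\infty$,*

$$\|y^j-y^*\|\le(q+o(1))\|y^{j-1}-y^*\|,\qquad q=\frac{(1+\sigma)\,\lambda_{\max}(y^*)^{1/\sigma-1}}{\sigma\kappa\,\alpha^{1/\sigma}},$$

*where $\lambda_{\max}$ is the largest spectral value and $0^0=1$.*

(c) *If $x^*+y^*\in\operatorname{int}\mathcal K$ and $\sigma\ge1/2$, then for fixed $\alpha$ the Jacobians of the equations in Step 1 have uniformly bounded condition numbers on a fixed neighborhood of $x^*$.*

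*Proof* Put $\delta_j=\|y^j-y^*\|$ and $V_j=V(m^j)$. We have $\langle y^j-y^*,x^j-x^*\rangle\ge\kappa\delta_j^2$ for $j\ge1$. By Proposition 2.1(a), the map $y\mapsto y^k$ is $k\Lambda^{k-1}$-Lipschitz on the convex set $\{y:0\preceq y\preceq\Lambda e\}$.

(a) By homogeneity,

$$V_j=(1+\sigma)\alpha^{-k}D\big((y^j)^k,(y^*)^k\big).$$

Since $V_j\le V_0$, the spectral values of $y^*$ and of all $y^j$ are bounded by some $\Lambda>0$ independent of $\alpha$. Therefore

$$\begin{aligned}V_j&\le(1+\sigma)\alpha\big(D(m^j,m^*)+D(m^*,m^j)\big)\\&=(1+\sigma)\langle y^j-y^*,m^j-m^*\rangle\le(k+1)\Lambda^{k-1}\alpha^{-k}\delta_j^2 .\end{aligned}$$

By (15), $V_{j-1}-V_j\ge\kappa\delta_j^2\ge\gamma\alpha^kV_j$, where $\gamma=\kappa/((k+1)\Lambda^{k-1})$. Identity (15) also gives $a_0\|x^j-x^*\|^2\le V_{j-1}$, where $a_0$ is the least eigenvalue of the symmetric part of $A$. These estimates prove (a).

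(b) Write $m=m^{j-1}$, $u=m^j$, $\Delta y=y^j-y^*$, $\Delta R=R^j-x^*$ and $\delta=\delta_{j-1}+\delta_j$. Both $m-u$ and $\Delta R$ are $O(\delta)$. By (8) and the continuity of $T$,

$$T(u)R^j=m^{1+\sigma}-u^{1+\sigma}-(1+\sigma)T(u)(m-u)=o(\delta).$$

Hence $y^j\circ R^j=o(\delta)$ by (3). Since $x^*\circ y^*=0$, it follows that

$$y^*\circ\Delta R+x^*\circ\Delta y=o(\delta).$$

Jordan multiplication by $x^*$ and by $y^*$ have a common orthonormal eigenbasis. In that basis the last relation reads $\beta_l\Delta R_l+\beta'_l\Delta y_l=o(\delta)$, where $\beta_l,\beta_l'\ge0$. Strict complementarity gives $\beta_l+\beta_l'>0$. Multiply by $\Delta y_l$ if $\beta_l>0$, and by $\Delta R_l$ otherwise. In both cases $\Delta y_l\Delta R_l\le o(\delta^2)$, so $\langle\Delta y,\Delta R\rangle\le o(\delta^2)$.

Using also $\langle\Delta y,u-m^*\rangle\ge0$, we obtain

$$\kappa\delta_j^2\le(1+\sigma)\langle\Delta y,m-u\rangle+\langle\Delta y,\Delta R\rangle\le(1+\sigma)\delta_j\|m-m^*\|+o(\delta^2).$$

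Finally, $\|m-m^*\|\le\big(k\lambda_{\max}(y^*)^{k-1}\alpha^{-k}+o(1)\big)\delta_{j-1}$. Thus $\delta_j^2\le q\delta_j\delta_{j-1}+o(\delta^2)$, which proves (b).

(c) The Jacobian $M=A-\alpha\nabla_x[\Psi(m^{j-1},x)^\sigma]$ satisfies $\|M^{-1}\|\le1/a_0$ by Proposition 3.3(a). By Proposition 2.1(b), $x^*+\Psi(m^*,x^*)=x^*+m^*$ is interior. Proposition 3.4 therefore bounds $\|M\|$ near $x^*$ for all large $j$. The remaining finitely many Jacobians are continuous. □

We close with two examples that can be checked by hand.

**Example 5.1** In [12, Example 5.1], $\mathcal K=\mathcal K^2$, $x^*=(1,1)$ and $y^*=(2,-2)$. This pair is strictly complementary, with $\theta=4$. The function $\phi_2^-$ of that paper has $\ell=1/2$ and $\phi_2^-(1,0)=1/8$. For $\sigma=1/2$, the equations (2) are therefore exact when $\mu=128/\alpha^2$ and $\alpha\ge\sqrt{32}$.

At $\alpha=1000$ this gives $\mu=1.28\times10^{-4}$, in agreement with the sign change between $\mu=10^{-3}$ and $\mu=10^{-4}$ in [12, Table 2]. The moderate values $\alpha=16$ and $\mu=1/2$ already give zero error.

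**Example 5.2** Let $\mathcal K=\mathbb R_+$ and $A=1$. Algorithm 5.1 becomes

$$y^j(y^j+b)=\alpha^{-k}\big((y^{j-1})^{k+1}-(y^j)^{k+1}\big).$$

For $b=-1$ and $y^0\ne1$, the error ratio tends to $q/(1+q)$. So the factor in Theorem 5.2(b) is asymptotically attained as $\alpha\to\infty$.

For $b=0$ and $\sigma=1$, we get $y^j=(1+\alpha)^{-1/2}y^{j-1}$. This matches the order in Theorem 5.2(a) and shows that (b) needs strict complementarity.

## 6 Conclusions

The smoothing error in lower order penalty equations can cancel the penalty error. For positive definite problems with nonzero slack, a scalar parameter can achieve this exactly when the solution is strictly complementary and the positive spectral values of the slack coincide. A cone-valued parameter achieves it for every solvable monotone problem and every $\alpha>0$. Under Assumption 4.1, Algorithm 5.1 converges to such a parameter with $\alpha$ fixed, and it does so linearly when $A$ is positive definite. On nonpolyhedral cones, $\sigma=1/2$ is the smallest power for which the new equations are always uniquely solvable for positive definite data, although convergence holds for smaller powers too.

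Our analysis assumes that each equation is solved exactly, and we have not tested the method numerically. For singular $A$ we proved convergence of the slacks and of the distance to the solution set. We have not proved that $\{x^j\}$ itself converges in that case.
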